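\documentclass[runningheads,a4paper,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LR}{\mathit{LI}(\mathbb{R})}
\newcommand{\qe}{\mathsf{qe}}
\newcommand{\Adm}{\mathsf{Adm}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\Proof}{\noindent\emph{Proof:} }
\newcommand{\QED}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}
\title{On Uniform Interpolants in Horn Form for Local Extensions
of Real and Presburger Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniform Interpolants in Horn Form}
\institute{}
\maketitle

\begin{abstract}
Sofronie-Stokkermans computes general uniform interpolants in local theory
extensions whose shared functions are uninterpreted, are definable, or take
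only constants as arguments, and shows that one shared monotone function can
rule out ground uniform interpolants. We remove the restrictions on the shared
functions by admitting interpolants that consist of finitely many linear
constrained Horn clauses. Such interpolants can be computed in every local
extension of linear real arithmetic, real closed fields or Presburger
arithmetic by finitely many flat and linear clauses whose variables occur below
extension symbols. Over a base theory with quantifier elimination, one
universal sentence suffices in all extensions of this form if and only if the
base theory lacks the finite cover property. Over linear real arithmetic and
real closed fields, it suffices when the axioms link different function
applications only by equations. In these two cases, general uniform
interpolation with ground interpolants is equivalent to ordinary ground
interpolation.
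\end{abstract}

\section{Introduction}

This paper is about eliminating function symbols and constants from a ground
formula modulo a local theory extension, when the functions that are kept obey
axioms such as monotonicity.

A uniform interpolant of a ground formula is a consequence that avoids given
symbols and entails every ground consequence avoiding them. Such formulae, also
called covers \cite{GM08}, are used in verification to compute images of sets
of states. For the elimination of constants, they exist in the theory of
uninterpreted functions \cite{CGGMR21}, and their existence is preserved by
disjoint unions of convex, stably infinite, equality interpolating universal
theories. They can fail to exist for linear integer arithmetic with
uninterpreted functions \cite{CGGMR22}.

Sofronie-Stokkermans \cite{S25} introduced \emph{general} uniform interpolants,
which eliminate function symbols as well, and studied them in local extensions
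$\T_0\cup\K$ of theories with quantifier elimination. Theorem~7 of \cite{S25}
eliminates function symbols whose axioms are separate from those of the shared
symbols, but keeps the constants below shared functions. Theorems~10, 14 and~17
there remove these constants too, under further hypotheses, if the shared
functions are uninterpreted, take only constants as arguments, or are definable
from uninterpreted ones. For ground interpolants some restriction is
unavoidable. In Example~3 of \cite{S25}, a formula with one monotone function
entails $a\le f^n(1)$ for all $n$ and has no ground uniform interpolant. The
conclusions of \cite{S25} recall that description logics use fixpoints in such
situations (cf.\ \cite{KS13}), and leave finite representations of such
infinite sets of formulae to future work.

We give such a representation. Throughout, as in Theorem~7 of \cite{S25},
$\T_0$ allows quantifier elimination, $\K$ is a finite set of flat and linear
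clauses whose variables occur below extension symbols, and the extension is
local. The axioms may mix shared and eliminated symbols. An interpolant may use
non-eliminated symbols that occur in an axiom together with a symbol of the
input. We prove the following.
\begin{itemize}
\item Over linear real arithmetic, real closed fields, Presburger arithmetic
and further base theories, general uniform interpolants can always be computed
as finite sets of linear constrained Horn clauses (Theorem~\ref{thm:main},
Corollary~\ref{cor:arith}). This is our main result. It puts no further
condition on $\K$ and does not need convexity. Some condition on $\T_0$ is
necessary (Proposition~\ref{prop:nohorn}).
\item One universal sentence suffices in all such extensions of $\T_0$ if and
only if $\T_0$ lacks the finite cover property (Theorem~\ref{thm:nfcp}).
\item Under each of three conditions, general uniform interpolation in the
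original, ground sense of \cite{S25} is equivalent to ordinary ground
interpolation (Theorem~\ref{thm:ground}). This covers axioms over linear real
arithmetic or real closed fields that link different function applications only
by equations. Theorem~10 of \cite{S25} follows from the case $\K=\emptyset$.
\end{itemize}

The closest work besides \cite{S25} concerns model companions. Winkler
\cite{W75} obtained them for expansions by free symbols of model complete
theories that eliminate $\exists^\infty$. Mutchnik \cite{M22}, building on
Poizat \cite{P83}, characterized the absence of the finite cover property by
the existence of model companions for a predicate subject to a universal
constraint. Our reduction to a covering problem and Theorem~\ref{thm:nfcp}
transfer his arguments to local extensions, and Lemma~\ref{lem:stable} is a
local form of Shelah's f.c.p.\ theorem \cite[II.4.4]{Sh90}. The main theorem
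treats theories that do have the finite cover property, where first-order
descriptions fail. Its proof uses ideas from cylindrical and distal cell
decompositions \cite{C75,CGS20,ACGZ22} and from the refutation of constraint
problems by Datalog programs \cite{FV98}. To our knowledge, no general finite
representation was known even for linear real arithmetic with one monotone
function.

\smallskip\noindent\emph{Outline.}
Sections~\ref{sec:prelim} and~\ref{sec:gui} fix the notions we use.
Section~\ref{sec:horn} constructs Horn interpolants, and
Section~\ref{sec:finite} treats universal and ground ones.
Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Logical Theories}

Signatures are many-sorted, sorts are nonempty, and $\top,\bot$ are
quantifier-free formulae. We fix a theory $\T_0$ with signature $\Pi_0$ that
allows quantifier elimination. It need not be complete or universal. We write
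$\qe[\varphi]$ for a quantifier-free equivalent of a $\Pi_0$-formula $\varphi$.

Let $\varphi(\bar x;\bar y)$ be a $\Pi_0$-formula and $\bar b$ a tuple in a
model $\M$ of $\T_0$. We call $\varphi(\bar x;\bar b)$ an \emph{instance} of
$\varphi$, and an instance \emph{over} $F$ if $\bar b$ is taken from $F$. We
identify it with the subset of $\M^{\bar x}$ that it defines. For empty
$\bar x$, the set $\M^{\bar x}$ has one point. All bounds below are uniform
over the models of $\T_0$.

\begin{definition}\label{def:sorts}
Let $s$ be a sort and $x$ a variable of sort $s$.
\begin{itemize}
\item $s$ is a \emph{Helly sort} if for every $\varphi(x;\bar y)$ there is
$k\ge1$ such that every cover of the sort by finitely many instances of
$\varphi$ has a subcover with at most $k$ members.
\item $s$ is \emph{orderly} if for every finite set $\Phi$ of formulae
$\varphi(x;\bar y)$ there are a number $k$ and a parameter-free formula
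$x\prec x'$ such that, in every model, $\prec$ is a strict linear order along
which each $\Phi$-instance changes its truth value at most $k$ times.
\end{itemize}
\end{definition}
To say that all sorts are Helly sorts is to say that $\T_0$ lacks Keisler's
finite cover property \cite{K67}. Orderliness is a definable variant of convex
orderability \cite{GL13}.

\begin{example}\label{ex:sorts}
In the following cases the orders and bounds can be read off quantifier-free
forms of the formulae.
\begin{enumerate}
\item Linear real arithmetic $\LR$, real closed fields and dense linear orders
without endpoints are orderly, using $<$. An atom of degree $d$ in $x$ changes
its truth value at most $2d$ times.
\item Presburger arithmetic with divisibility predicates is orderly. Let $d$ be
the product of the moduli in $\Phi$. Order elements first by their residue
modulo $d$ and then by $<$. On a residue class, divisibility atoms are constant
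and every other atom changes at most twice.
\item Infinite sets and algebraically closed fields have a Helly sort. For each
formula there is $d$ such that every instance or its complement has at most $d$
elements, so $k=d+1$ works.
\item In a union of such theories on disjoint sorts each sort keeps its
property, because atoms of the other sorts do not depend on $x$.
\end{enumerate}
\end{example}

\subsection{Local Theory Extensions}\label{sec:local}

Let $\Sigma$ be a finite set of new function symbols of positive arity, the
\emph{extension symbols}. Let $\K$ be a finite set of universally closed
clauses
\begin{equation}\label{eq:clause}
\kappa\bigl(\bar y_1,g_1(\bar y_1),\dots,\bar y_l,g_l(\bar y_l)\bigr),
\end{equation}
where $l\ge1$, $g_i\in\Sigma$, $\kappa(\bar y_1,w_1,\dots,\bar y_l,w_l)$ is a
$\Pi_0$-clause, and the variables listed in $\bar y_1,\dots,\bar y_l$ are
pairwise distinct. Thus $\K$ is flat and linear, and all its variables occur
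below extension symbols.

For a set $H$ of ground clauses, possibly with additional constants, $\K[H]$
consists of the ground substitution instances of $\K$ whose extension terms all
occur in $H$. The extension $\T=\T_0\cup\K$ is \emph{local} \cite{S05} if, for
all finite $H$, satisfiability of $\T_0\cup\K[H]\cup H$ implies satisfiability
of $\T\cup H$. From now on, ``local extension'' includes all assumptions of
this subsection.

Let $\K^+$ be $\K$ together with the congruence axioms
$\bar y\approx\bar y'\to g(\bar y)\approx g(\bar y')$ for $g\in\Sigma$. These
also have the form~(\ref{eq:clause}). A \emph{table} over $\M\models\T_0$ is a
set of well-sorted \emph{entries} $(g,\bar a,b)$ with $g\in\Sigma$ and
$\bar a,b$ in $\M$. It is \emph{admissible} if
$\M\models\kappa(\bar a_1,b_1,\dots,\bar a_l,b_l)$ for every
clause~(\ref{eq:clause}) of $\K^+$ and all entries $(g_i,\bar a_i,b_i)$ of the
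table, distinct or not. The graphs of the extension functions of a model of
$\T$ form an admissible table. The next lemma is the familiar embeddability
property of local extensions \cite{S05}.

\begin{lemma}\label{lem:table}
Let $\T$ be a local extension and $D$ an admissible table over
$\M\models\T_0$. Then $\M$ is a $\Pi_0$-substructure of a model $\B$ of $\T$
with $g_\B(\bar a)=b$ for all $(g,\bar a,b)\in D$.
\end{lemma}
\Proof Consider the diagram of $\M$ together with the equations
$g(\bar a)\approx b$ for the entries of $D$, and let $H$ be a finite subset. By
the congruence axioms, $D$ describes partial functions. Any total extensions of
them turn $\M$ into a model of $\K[H]\cup H$, since $D$ is admissible. By
locality, $\T\cup H$ is satisfiable. Compactness gives $\B$. \QED

Conversely, the extension is local if every finite admissible table extends to
total functions on the same model that satisfy $\K$. Indeed, in a model of
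$\T_0\cup\K[H]\cup H$, the extension terms of $H$ give such a table. This
applies to monotone unary functions on a linear order (extend by steps), and to
Lipschitz or convex unary functions on a real closed field (extend piecewise
linearly).

\section{General uniform interpolation}\label{sec:gui}

\begin{definition}
A \emph{Horn formula} over a signature $\Pi$ is a finite set of clauses
\[ P_1(\bar s_1)\wedge\dots\wedge P_m(\bar s_m)\wedge\rho\;\to\;Q. \]
The $P_i$ are auxiliary predicates applied to variables, $Q$ is such an atom or
$\bot$, and the \emph{constraint} $\rho$ is a quantifier-free $\Pi$-formula.
The Horn formula is \emph{linear} if $m\le1$ in all clauses. It is \emph{true}
in a $\Pi$-structure $\A$ if the auxiliary predicates can be interpreted in
$\A$ so that the universal closures of all clauses hold.
\end{definition}
Equivalently, $\bot$ has no finite derivation by clause applications whose
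constraints hold in $\A$. The absence of derivations of one given shape is
expressed by a universal sentence. So a Horn formula is equivalent to a set of
universal $\Pi$-sentences. A linear one says that a transition system with
quantifier-free guards cannot reach its error state. Ground formulae and
universal sentences can be written as Horn formulae without auxiliary
predicates.

An \emph{interpolation problem} for $\T$ consists of a ground formula $G$ with
additional constants $\bar c,\bar e$ and a set $\Sigma_e\subseteq\Sigma$. The
symbols in $\Sigma_e$ and $\bar e$ are to be eliminated. A \emph{residue} is a
ground formula $\theta$ without these symbols such that $G\models_\T\theta$. It
may contain new constants. Let $\Sigma_s$ consist of the symbols in
$\Sigma\setminus\Sigma_e$ that occur in $G$, or occur in a clause of $\K$
together with an extension symbol of $G$. The \emph{shared signature} is
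$\Pi_0\cup\Sigma_s\cup\bar c$.

\begin{definition}\label{def:gui}
A \emph{general uniform interpolant} is a Horn formula $\psi$ over the shared
signature such that
\begin{itemize}
\item[(1)] $G\models_\T\psi$, and
\item[(2)] $\psi\models_\T\theta$ for every residue $\theta$.
\end{itemize}
\end{definition}
Conditions (1) and (2) are those of \cite[Definition~2]{S25}. Symbols that
share an axiom with a symbol of $G$ are admitted for the same reason as in the
$\Theta$-sharing of \cite{S25}: under the axiom
$x\approx y\to f(x)\le h(y)$, the formula $c\le f(a)$ has the residue
$c\le h(a)$.

Following \cite{S25}, $\T$ has \emph{general uniform interpolation} if every
problem in which $\Sigma_e$ consists of symbols of $G$ has a \emph{ground}
general uniform interpolant whose extension symbols occur in $G$. It has
\emph{ground interpolation} if, for all ground $G,\theta$ with
$G\models_\T\theta$, there is a ground $J$ with $G\models_\T J$ and
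$J\models_\T\theta$ whose extension symbols and additional constants occur in
both $G$ and $\theta$.

\section{Horn interpolants in theory extensions}\label{sec:horn}

Fix a local extension $\T$ and an interpolation problem. The construction has
two parts.
\begin{description}
\item[(I)] We show that the interpolant must say that a certain definable
family of sets contains no finite cover.
\item[(II)] We recognize finite covers by linear Horn clauses. The difficulty
is that covers may be arbitrarily large, whereas an auxiliary atom stores only
a bounded number of elements.
\end{description}

\subsection{(I) Reduction to a covering problem}

Replace $\bar e$ by variables, and name the arguments and values of all
extension terms of $G$ by further variables. Call all these variables $\bar x$.
This turns $G$ into
\[ \gamma(\bar x;\bar c)\wedge\bigwedge\nolimits_j f_j(\bar u_j)\approx v_j, \]
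where $\gamma(\bar x;\bar y_0)$ is a quantifier-free $\Pi_0$-formula and
$\bar u_j,v_j$ are among $\bar x$. Let $D(\bar x)$ be the table with entries
$(f_j,\bar u_j,v_j)$.

Let $r$ bound the number of extension terms in a clause of $\K^+$. Take new
variables $\bar z_{g,i},w_{g,i}$ for $g\in\Sigma_s$ and $1\le i\le r$. Let
$\Adm(\bar x;\bar z,\bar w)$ be the conjunction of $\Pi_0$-clauses saying that
$D(\bar x)$ together with all entries $(g,\bar z_{g,i},w_{g,i})$ is admissible.
With $\bar y=(\bar y_0,\bar z,\bar w)$, put
\begin{align*}
\beta(\bar x;\bar y)&:=
 \neg\bigl(\gamma(\bar x;\bar y_0)\wedge\Adm(\bar x;\bar z,\bar w)\bigr),\\
\bar t(\bar z)&:=\bigl(\bar c,\ \bar z,\ (g(\bar z_{g,i}))_{g,i}\bigr).
\end{align*}
In a model $\A$ of $\T$, the instances $\beta(\bar x;\bar t(\bar d))$ with
$\bar d$ in $\A$ are the \emph{conflict sets}. We say that $\A$ is
\emph{blocked} (by $\beta,\bar t$) if finitely many conflict sets cover
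$\A^{\bar x}$. For $N\ge1$, the universal sentence
\[ \Gamma_N:=\forall\bar z^1\dots\bar z^N\;
 \qe\Bigl[\exists\bar x\bigwedge\nolimits_{i\le N}
 \neg\beta(\bar x;\bar y^i)\Bigr]
 \bigl(\bar t(\bar z^1),\dots,\bar t(\bar z^N)\bigr) \]
over the shared signature says that no $N$ conflict sets, distinct or not, form
a cover.

\begin{proposition}\label{prop:cover}
The set $\Gamma=\{\Gamma_N\mid N\ge1\}$ satisfies (1) and (2) of
Definition~\ref{def:gui}. A Horn formula over the shared signature is a general
uniform interpolant if and only if, among the models of $\T$, it is false
exactly in the blocked ones.
\end{proposition}
\Proof (1) In a model of $\T$ and $G$, give $\bar x$ the values of the terms
they name. Then $\gamma$ holds. So does $\Adm$, for every $\bar d$, because all
entries involved belong to the graphs of the extension functions. This point
lies in no conflict set.

(2) Let $\A\models\T\cup\Gamma$ and let $\theta$ be a residue. As $\A$ is not
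blocked, compactness gives an elementary extension $\M$ of $\A_{|\Pi_0}$ and a
tuple $\bar p$ in $\M$ such that
\begin{equation}\label{eq:type}
\M\models\neg\beta(\bar p;\bar t(\bar d))\quad\text{for all $\bar d$ in $\A$,}
\end{equation}
with $\bar t(\bar d)$ evaluated in $\A$. Let $D_\A$ consist of the graphs in
$\A$ of all symbols in $\Sigma\setminus\Sigma_e$.

The table $D_\A\cup D(\bar p)$ is admissible. To see this, take a clause of
$\K^+$ and a choice of entries for it. If all entries are in $D_\A$, the clause
holds because $\A\models\K$. Otherwise one entry is in $D(\bar p)$, and its
symbol occurs in $G$. The chosen entries from $D_\A$, of which there are at
most $r$, then have symbols in $\Sigma_s$. Hence they are all listed in one
tuple $\bar t(\bar d)$, and the clause holds by~(\ref{eq:type}).

Apply Lemma~\ref{lem:table} to this table to get $\B\models\T$. Interpret
$\bar e$ according to $\bar p$ and all other additional constants as in $\A$.
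By~(\ref{eq:type}), $\gamma(\bar p;\bar c)$ holds. So $\B\models G$, and hence
$\B\models\theta$. For the symbols of $\theta$, $\A$ is a substructure of $\B$.
Thus $\A\models\theta$.

It follows that a Horn formula over the shared signature that is
$\T$-equivalent to $\Gamma$ is a general uniform interpolant. Conversely, let
$\psi$ be one. Both $\psi$ and $\Gamma$ amount to sets of universal
consequences of $G$ over the shared signature. Replacing the variables of such
a consequence by new constants gives a residue. By (2), $\psi$ and $\Gamma$
therefore entail each other. \QED

\subsection{(II) Recognizing finite covers}

Variables of Helly sorts can be projected away.

\begin{lemma}\label{lem:helly}
Let $\bar x=(x,\bar x')$, where $x$ has a Helly sort, and let $k$ be the bound
for $\beta(x;\bar x',\bar y)$. Then $\beta,\bar t$ block the same models as
\[ \beta':=\forall x\bigvee\nolimits_{i\le k}\beta(x,\bar x';\bar y^i),
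 \qquad \bar t':=\bigl(\bar t(\bar z^1),\dots,\bar t(\bar z^k)\bigr). \]
\end{lemma}
\Proof Suppose that finitely many conflict sets cover $\A^{\bar x}$. Over each
value of $\bar x'$, the fibre is covered by $k$ of them. So their $k$-tuples
give finitely many conflict sets for $\beta',\bar t'$ that cover
$\A^{\bar x'}$. Conversely, a cover of $\A^{\bar x'}$ by $N$ such sets yields a
cover of $\A^{\bar x}$ by $kN$ conflict sets. \QED

For orderly sorts, we traverse the space so that the part already visited is
always described by a bounded number of parameters. A set \emph{decides} an
instance if it is contained in the instance or in its complement.

\begin{definition}
Let $\Phi,\Xi$ be finite sets of $\Pi_0$-formulae in $\bar x$ and parameter
variables, with $\bot,\top\in\Xi$. We say that $\Xi$ \emph{sweeps} $\Phi$ if
for every $\M\models\T_0$ and every finite $F\subseteq\M$ there is a sequence
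$\bot=\xi_0,\xi_1,\dots,\xi_N=\top$ of $\Xi$-instances over $F$ in which each
difference $\xi_{i+1}\wedge\neg\xi_i$ decides all $\Phi$-instances over $F$.
Such a sequence is a \emph{sweep} over $F$.
\end{definition}

\begin{lemma}\label{lem:sweep}
If all variables in $\bar x$ have orderly sorts, every finite $\Phi$ is swept
by some finite $\Xi$. The set $\Xi$ can be computed if the orders and bounds in
Definition~\ref{def:sorts} can.
\end{lemma}
\Proof For empty $\bar x$ take $\Xi=\{\bot,\top\}$.

\smallskip\noindent\emph{Step 1: One variable.}
Take $\prec$ and $k$ for $\Phi$. For $\varphi\in\Phi$ and $0\le i\le k$, let
$\eta_{\varphi,i}(x;\bar y)$ say that there are no
$x_0\prec\dots\prec x_{i+1}\preceq x$ on which the truth value of
$\varphi(\,\cdot\,;\bar y)$ alternates. Let $\Xi$ consist of these formulae,
$\bot$ and $\top$. Their instances over $F$ are initial segments for $\prec$.
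List them in increasing order, from $\bot$ to $\top$.

Suppose that a $\Phi$-instance over $F$ has different truth values at
$p\prec q$. If it changes exactly $i$ times up to $p$, it changes more than $i$
times up to $q$. Hence a listed segment contains $p$ but not $q$, and $p,q$ do
not lie in the same difference.

\smallskip\noindent\emph{Step 2: The formulae for $\bar x=(x,\bar x')$.}
Regard $x$ as a parameter. By induction, some $\Xi_1$ sweeps $\Phi$ in the
variables $\bar x'$. Let $\Xi_1^*$ be the finite set of formulae obtained from
those in $\Xi_1$ by replacing any number of parameter variables of the right
sort by $x$. Let $\Phi'$ consist of
\[ \forall\bar x'\,(\xi'\wedge\neg\xi\to\varphi)\quad\text{and}\quad
   \forall\bar x'\,(\xi'\wedge\neg\xi\to\neg\varphi)
   \qquad(\xi,\xi'\in\Xi_1^*,\ \varphi\in\Phi). \]
Here and below, the parameter variables of the constituents, other than $x$,
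are renamed apart. By Step~1, some $\Xi_2$ sweeps $\Phi'$ in the variable $x$.
Put
\[ \Xi:=\{\bot,\top\}\cup
 \{\eta\vee(\eta'\wedge\xi)\mid\eta,\eta'\in\Xi_2,\ \xi\in\Xi_1^*\}. \]

\noindent\emph{Step 3: The sweep.}
Fix $\M$ and $F$. Let $\eta_0,\dots,\eta_L$ be a sweep for $\Phi'$ over $F$,
and let $S_j$ be the difference $\eta_{j+1}\wedge\neg\eta_j$.

If $S_j$ is nonempty, choose $b\in S_j$ and a sweep for $\Phi$ in $\bar x'$
over $F\cup\{b\}$. Writing $x$ for the parameter $b$ gives
$\Xi_1^*$-instances $\bot=\xi_{j,0},\dots,\xi_{j,N_j}=\top$ whose other
parameters are in $F$. Let $i<N_j$ and let $\varphi$ be a $\Phi$-instance over
$F$. One of the two $\Phi'$-instances built from
$\xi_{j,i},\xi_{j,i+1},\varphi$ holds at $x=b$. As $S_j$ decides it, it holds
throughout $S_j$. Therefore
\begin{equation}\label{eq:cell}
S_j\wedge\xi_{j,i+1}\wedge\neg\xi_{j,i}
\quad\text{decides all $\Phi$-instances over $F$.}
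\end{equation}
If $S_j$ is empty, take the sequence $\bot,\top$. Then (\ref{eq:cell}) is
trivial.

List the formulae $\zeta_{j,i}:=\eta_j\vee(\eta_{j+1}\wedge\xi_{j,i})$, for
$j<L$ and $i\le N_j$, in lexicographic order, preceded by $\bot$ and followed
by $\top$. The difference $\zeta_{j,i+1}\wedge\neg\zeta_{j,i}$ is the set
in~(\ref{eq:cell}). All other differences are empty, because
$\zeta_{j,0}\equiv\eta_j$ and $\zeta_{j,N_j}\equiv\eta_j\vee\eta_{j+1}$. So the
list is a sweep. \QED

\noindent\textbf{Algorithm 1.}
The input is a local extension and an interpolation problem.
\begin{description}
\item[Step 1] Construct $\beta$ and $\bar t$ as in part (I).
\item[Step 2] Remove the variables of Helly sorts from $\bar x$, one at a time,
by Lemma~\ref{lem:helly}. Keep the names $\beta(\bar x;\bar y)$ and
$\bar t(\bar z)$ for the result.
\item[Step 3] Find $\Xi$ sweeping $\{\beta\}$ by Lemma~\ref{lem:sweep}. For
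$\xi,\xi'\in\Xi$ let
\[ \rho_{\xi,\xi'}(\bar s,\bar s',\bar y):=\qe\bigl[\forall\bar x\,
 \bigl(\xi'(\bar x;\bar s')\wedge\neg\xi(\bar x;\bar s)
 \to\beta(\bar x;\bar y)\bigr)\bigr]. \]
\item[Step 4] With one auxiliary predicate $P_\xi$ for each $\xi\in\Xi$, output
the clauses $\top\to P_\bot$ and $P_\top\to\bot$, together with
\[ P_\xi(\bar s)\wedge\rho_{\xi,\xi'}(\bar s,\bar s',\bar t(\bar z))
 \to P_{\xi'}(\bar s')\qquad(\xi,\xi'\in\Xi). \]
\end{description}

\begin{theorem}\label{thm:main}
Assume that $\T_0$ allows quantifier elimination and that each of its sorts is
orderly or a Helly sort. Let $\T$ be a local extension as in
Section~\ref{sec:local}. Then, for every interpolation problem, Algorithm~1
yields a linear Horn formula that is a general uniform interpolant. The
algorithm is effective if quantifier elimination and the data in
Definition~\ref{def:sorts} are computable.
\end{theorem}
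\Proof The output is a linear Horn formula over the shared signature. Let
$\A\models\T$. By Proposition~\ref{prop:cover} and Lemma~\ref{lem:helly}, it is
enough to show that $P_\top$ is derivable in $\A$ if and only if $\A$ is
blocked by the pair $\beta,\bar t$ obtained in Step~2.

By induction on derivations, if $P_\xi(\bar a)$ is derivable, then finitely
many conflict sets cover $\xi(\bar x;\bar a)$. Indeed, $\bot$ defines the empty
set, and the constraint of each step says that one more conflict set covers the
new points. So if $P_\top$ is derivable, $\A$ is blocked.

Conversely, let the conflict sets for $\bar d^1,\dots,\bar d^N$ cover
$\A^{\bar x}$. Let $F$ consist of the components of the tuples
$\bar t(\bar d^j)$, and take a sweep over $F$. A nonempty difference meets one
of these conflict sets and decides it, so it is contained in it. An empty
difference is contained in all of them. Each step of the sweep is thus an
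application of a clause, with $\bar z$ set to some $\bar d^j$. This derives
$P_\top$ from $P_\bot$.

The algorithm uses only quantifier elimination, the data of
Definition~\ref{def:sorts} and syntactic operations, which gives the last
assertion. \QED

\begin{corollary}\label{cor:arith}
Linear Horn general uniform interpolants can be computed in every local
extension, as in Section~\ref{sec:local}, of a theory in
Example~\ref{ex:sorts}. This includes monotone unary functions over $\LR$ or
Presburger arithmetic, Lipschitz or convex unary functions over real closed
fields, and uninterpreted functions over all three.
\end{corollary}

In the next two examples we obtain short forms of the interpolant directly from
Proposition~\ref{prop:cover}.

\begin{example}\label{ex:mon}
We restate Example~3 of \cite{S25} over $\LR$. Let $f$ be monotone, and
eliminate $e$ from $G=(a\le e\le1\wedge e\le f(e))$. The interpolant is
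\[ z\approx1\to P(z),\qquad P(z)\wedge z'\approx f(z)\to P(z'),\qquad
   P(z)\wedge z<a\to\bot. \]
It says that $a\le z_n:=f^n(1)$ for all $n\ge0$. It follows from $G$, since
$e\le z_n$ by induction.

Suppose that it holds in $\A$. We show that $\A$ is not blocked. If
$z_n\le z_{n+1}$ for some $n$, the least such $n$ gives a solution $e=z_n$ of
$G$. Otherwise the $z_n$ strictly decrease. Given finitely many entries of
$f_\A$, choose $n$ such that none of their arguments lies in $[z_{n+1},z_n]$.
Arguments above this interval have values $\ge z_{n+1}$, and those below it
have values $\le z_{n+2}$. So the entry $(f,z_{n+1},z_{n+1})$, which satisfies
$G$, can be added without conflict. (Inserting a fixed point in this way is an
idea from \cite{Ki00}.)

No first-order sentence is $\T$-equivalent to the interpolant. Otherwise, by
compactness, finitely many of the inequalities $a\le z_n$ would imply the rest.
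Taking $f(x)=x-1$ and $a=1-n$ for large $n$ refutes this.
\end{example}

\begin{example}
Let $f,g$ be monotone over $\LR$, and eliminate $e$ from
$a\le e\le b\wedge f(e)\approx g(e)$. Put
\[ S(z,z'):=z\le z'\wedge\bigl(f(z')<g(z)\vee g(z')<f(z)\bigr). \]
The values of $f,g$ on a finite set $Z$ exclude a common value at $e$ exactly
if $z\le e\le z'$ and $S(z,z')$ for some $z,z'\in Z$. So a model is blocked if
and only if finitely many closed intervals satisfying $S$ cover $[a,b]$. Since
subintervals inherit $S$, the interpolant is
\begin{gather*}
b<a\to\bot,\qquad S(a,z)\to P(z),\\
P(z)\wedge S(z,z')\to P(z'),\qquad P(z)\wedge b\le z\to\bot.
\end{gather*}
\end{example}

The hypothesis on the sorts in Theorem~\ref{thm:main} cannot simply be omitted.

\begin{proposition}\label{prop:nohorn}
There is a theory with quantifier elimination whose extension by one
uninterpreted function has an interpolation problem without a Horn general
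uniform interpolant, linear or not.
\end{proposition}
\Proof We use the standard example of the finite cover property. Let $\T_0$ say
that $\sim$ is an equivalence relation with exactly one class of each finite
size $n\ge1$, named by a predicate $U_n$. Finite partial isomorphisms between
$\omega$-saturated models extend by one element, so $\T_0$ allows quantifier
elimination. Eliminate $e$ from $e\sim c\wedge f(e)\not\approx e$, and suppose
that $\psi$ is a Horn interpolant. Let $m$ exceed the number of variables of
each clause of $\psi$ and the index of each $U_i$ in $\psi$.

Take a model $\M$ with an infinite class and let $f$ be the identity. Let $\A$
interpret $c$ in $U_{m+1}$, and let $\A'$ interpret $c$ in the infinite class.
Then $\A$ is blocked and $\A'$ is not. By Proposition~\ref{prop:cover}, $\psi$
derives $\bot$ in $\A$ but not in $\A'$.

Consider the partial isomorphisms of $(\M,\sim,U_1,\dots,U_m)$ that send $c_\A$
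to $c_{\A'}$. They preserve the constraints of $\psi$. Outside
$U_1,\dots,U_m$ there are infinitely many classes, each with more than $m$
elements. So each such map with fewer than $m$ points extends to any further
element. Hence a derivation of $\bot$ in $\A$ can be copied to $\A'$ from the
root to the leaves: at each clause, restrict the current map to $c$ and the
arguments of the head, and extend it to the values of the other variables. This
is a contradiction. \QED

\section{Universal and ground interpolants}\label{sec:finite}

We call a general uniform interpolant \emph{universal} if it is a single
universal sentence. We first determine the base theories over which this can
always be achieved.

\begin{theorem}\label{thm:nfcp}
For a theory $\T_0$ with quantifier elimination, the following are equivalent.
\begin{itemize}
\item[(i)] All sorts of $\T_0$ are Helly sorts.
\item[(ii)] Every interpolation problem in every local extension of $\T_0$, as
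in Section~\ref{sec:local}, has a universal general uniform interpolant.
\end{itemize}
\end{theorem}
\Proof Assume (i). Then Step~2 of Algorithm~1 removes all of $\bar x$. The
sentence $\forall\bar z\,\neg\qe[\beta](\bar t(\bar z))$ is false exactly in
the blocked models, and Proposition~\ref{prop:cover} gives~(ii).

Now assume that a quantifier-free $\varphi(x;\bar y)$ has no Helly bound.
Adding a dummy variable, let $y_1$ have the sort of $x$. Let $\K$ be a clause
form of
\[ p(\bar y)\approx y_1\;\vee\;q(x)\approx x\;\vee\;\neg\varphi(x;\bar y). \]
This extension is local, because an admissible table can be completed by the
default values $p(\bar y)=y_1$ and $q(x)=x$. Eliminate $e$ from
$G=(q(e)\not\approx e)$. Suppose that $\forall\bar z\,\chi$ is an interpolant,
where $\chi$ is quantifier-free and has $k$ extension terms.

In some model $\M$ there is a cover
$\varphi(x;\bar b_1),\dots,\varphi(x;\bar b_N)$ with no proper subcover and
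with $N>\max(k,1)$. Choose $a_i$ lying only in its $i$-th member. The $a_i$ are
pairwise distinct, and so are the $\bar b_i$. Expand $\M$ to $\A\models\T$ by
using default values everywhere, except that $p$ takes non-default values at
the $\bar b_i$. Every non-default entry for $q$ conflicts with one of these $N$
entries. So $\A$ is blocked, and $\chi(\bar d)$ is false for some $\bar d$.

Evaluating $\chi(\bar d)$ reads at most $k$ entries. Hence, for some $i$, it
reads neither $p(\bar b_i)$ nor $q(a_i)$. Reset $p(\bar b_i)$ to its default,
give $q(a_i)$ a non-default value, and put $e=a_i$. The result satisfies $\T$,
$G$ and $\neg\chi(\bar d)$, contradicting
$G\models_\T\forall\bar z\,\chi$. \QED

Over arithmetic, Example~\ref{ex:mon} shows that we need a condition on $\K$.
An atom of $\kappa(\bar y_1,w_1,\dots,\bar y_l,w_l)$ in~(\ref{eq:clause}) is
\emph{linking} if it contains variables from at least two of the blocks
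$(\bar y_i,w_i)$. In the monotonicity axiom, both inequalities are linking.

We use three standard notions.
\begin{itemize}
\item $\T_0$ is \emph{uniformly finite} if, for each formula
$\varphi(x;\bar y)$, the sizes of its finite instances are bounded.
\item $\T_0$ is \emph{uniformly finite for quotients} if, in each definable
family of equivalence relations on definable sets of tuples, the numbers of
classes that are finite are bounded.
\item A formula $\delta(\bar x;\bar y)$ is \emph{stable} if, for some $n$, no
model has tuples $\bar p_i,\bar q_j$ ($i,j\le n$) such that
$\delta(\bar p_i;\bar q_j)$ holds exactly when $i\le j$.
\end{itemize}
Equations between variables are stable, as are formulae in $\bar x$ alone or in
$\bar y$ alone.

For a finite set $\Delta$ of formulae, a \emph{$\Delta$-literal} is a
$\Delta$-instance or its complement. A \emph{$\Delta$-tree} of depth $h$ is a
full binary tree of depth $h$ in which the two edges leaving a node carry
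complementary $\Delta$-literals. A \emph{leaf set} is the intersection of the
$h$ literals on a branch. If all formulae in $\Delta$ are stable, the depths of
the $\Delta$-trees whose leaf sets are all nonempty are bounded
(\cite[Section~II.2]{Sh90}, cf.\ \cite[Lemma~6.7.9]{H93}). By compactness, one
bound serves for all models.

\begin{lemma}\label{lem:stable}
Let $\Delta$ be a finite set of stable formulae $\delta(\bar x;\bar y)$, and
let $\alpha$ be a Boolean combination of them. Assume that
\begin{itemize}
\item[(a)] $\T_0$ is uniformly finite for quotients, or
\item[(b)] $\T_0$ is uniformly finite, and each formula in $\Delta$ that
involves both $\bar x$ and $\bar y$ is an equation $x_i\approx y_j$.
\end{itemize}
Then for each $\gamma(\bar x;\bar y_0)$ there is $k$ such that every finite
cover of a $\gamma$-instance by $\alpha$-instances has a subcover with at most
$k$ members.
\end{lemma}
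\Proof Let $d$ be the depth bound for $\Delta$. A \emph{family} is the
collection of all instances, in all models, of finitely many formulae. A
\emph{definable ideal} $\I$ selects in each model certain definable subsets of
$\M^{\bar x}$, called \emph{small}. They include $\emptyset$ and are closed
under definable subsets and finite unions. Moreover, for each formula,
smallness of an instance is expressed by a formula in its parameters, the same
in all models.

Fix a definable ideal $\I$. A definable set $Y$ is \emph{irreducible} if it is
not small and no $\Delta$-literal splits it into two non-small parts. In that
case, let $\gen(Y)$ be the set of $\Delta$-literals $L$ for which
$Y\setminus L$ is small. It contains exactly one of any two complementary
literals. A non-small definable subset of $Y$ is irreducible and has the same
$\gen$. Irreducibility and equality of $\gen$ are first-order conditions on
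parameters. The finite unions of small and irreducible sets form an ideal
$\I^+$.

\medskip\noindent\textbf{Claim.}
For each family $\mathcal X$ there are a number $b$ and a family $\mathcal Y$
such that each $X\in\mathcal X\cap\I^+$ is a union of at most $b$ members of
$\mathcal Y$, each small or irreducible.

\smallskip
The \emph{height} of $X$ is the largest depth of a $\Delta$-tree all of whose
leaf sets have non-small intersection with $X$. It is $-1$ for small $X$, and
it is at most $d$. We prove the claim for sets of height at most $h$, for all
families at once, by induction on $h$. The case $h=-1$ is trivial.

Let $h\ge0$, and let $X\in\mathcal X\cap\I^+$ have height at most $h$. A
\emph{piece} is an irreducible set $X\cap C$, where $C$ is an intersection of
$h$ literals. Write $X$ as a finite union of small and irreducible sets. Each
piece has non-small intersection with one of the irreducible sets in this
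union, and so shares its $\gen$. Thus $\gen$ takes finitely many values on
pieces.

The number of these values has a bound $b_0$ independent of $X$. Under (a),
apply the hypothesis to equality of $\gen$ on the parameters of pieces, for
each formula of $\mathcal X$ and each of the finitely many shapes of $C$.
Under (b), $\gen(Y)$ is determined by its choices on the finitely many formulae
in $\bar x$ alone and, for each $i$, by the unique element $a$, if there is
one, with $(x_i\approx a)\in\gen(Y)$. For each $i$, the elements arising from
pieces form a finite set that is uniformly definable from the parameters of
$X$. Its size is therefore bounded.

Choose one piece $Y_i=X\cap C_i$ for each value of $\gen$, and let
$X'=X\setminus\bigcup_iY_i$. The sets $Y_i$ and $X'$ range over fixed families,
and $X'\in\I^+$. Suppose that $X'$ has height $h$, and take a witnessing tree.
For each leaf set $C$, the set $X\cap C$ is not small. If none of these sets
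were irreducible, we could split them all, and $X$ would have height greater
than $h$. So some $X\cap C$ is a piece, and $\gen(X\cap C)=\gen(Y_i)$ for some
$i$. The literals of $C_i$ belong to $\gen(Y_i)$, so $(X\cap C)\setminus C_i$
is small. But it contains the non-small set $X'\cap C$, a contradiction. Hence
$X'$ has height less than $h$. The induction hypothesis applies to $X'$, and
the claim follows.

\medskip
By the claim, $\I^+$ is again a definable ideal. Put $\I_0=\{\emptyset\}$ and
$\I_{j+1}=\I_j^+$. A definable set outside $\I_{j+1}$ is split by a literal
into two sets outside $\I_j$. A definable set outside $\I_{d+1}$ would thus
give a $\Delta$-tree of depth $d+1$ with nonempty leaf sets. So $\I_{d+1}$
contains all definable sets.

Finally, we show by induction on $j$ that every family has a subcover bound for
its members in $\I_j$. For $j=0$ the bound is $0$. For $j+1$, the claim and the
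induction hypothesis leave only sets $Y$ from a fixed family that are
irreducible for $\I_j$. In a finite cover of $Y$, some $\alpha$-instance $B$
has $Y\cap B\notin\I_j$. As $B$ is a Boolean combination of literals,
irreducibility gives $Y\setminus B\in\I_j$. The induction hypothesis, for the
family of these differences, bounds the number of further instances needed. The
case $j=d+1$ is the lemma. \QED

\begin{theorem}\label{thm:ground}
Let $\T_0$ allow quantifier elimination, and let $\T=\T_0\cup\K$ be a local
extension as in Section~\ref{sec:local}. Assume one of the following.
\begin{description}
\item[(F1)] All sorts of $\T_0$ are Helly sorts.
\item[(F2)] $\T_0$ is uniformly finite for quotients, and each linking atom of
$\K$ is stable for every partition of its variables.
\item[(F3)] $\T_0$ is uniformly finite, and each linking atom of $\K$ is an
equation between two variables (standing for arguments or values).
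\end{description}
Then every interpolation problem has a universal general uniform interpolant.
Moreover, $\T$ has general uniform interpolation, with ground interpolants, if
and only if it has ground interpolation.
\end{theorem}
\Proof Under (F1), the first assertion is Theorem~\ref{thm:nfcp}. Otherwise let
$\Delta$ be the set of atoms of $\Adm(\bar x;\bar z,\bar w)$. In $\Adm$, each
block of a clause is replaced either by variables from $\bar x$ or by
parameters. So an atom involving both comes from a linking atom of $\K$ or from
a congruence axiom. Identifying variables on one side of a partition preserves
stability. Hence Lemma~\ref{lem:stable} applies to $\alpha=\neg\Adm$ and
$\gamma$, and gives a bound $k\ge1$. A nonempty collection of conflict sets
covers $\A^{\bar x}$ exactly if the corresponding $\alpha$-instances cover
$\gamma(\bar x;\bar c)$. So $\Gamma_k$ is false exactly in the blocked models,
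and it is a universal interpolant by Proposition~\ref{prop:cover}.

Assume that $\T$ has ground interpolation. Let $\forall\bar z\,\chi$ be a
universal interpolant, let $\bar d$ be new constants, and let $J$ be a ground
interpolant for $G\models_\T\chi(\bar d)$. The extension symbols and additional
constants of $J$ occur in $G$ and are not eliminated. In particular $\bar d$
does not occur in $J$, so $J\models_\T\forall\bar z\,\chi$. Thus $J$ is a
ground general uniform interpolant.

Conversely, assume general uniform interpolation and let $G\models_\T\theta$.
Eliminating the extension symbols and additional constants of $G$ that do not
occur in $\theta$ gives a ground interpolant. \QED

\begin{corollary}\label{cor:eq}
Theorem~\ref{thm:ground} applies to every local extension of $\LR$ or of real
closed fields, as in Section~\ref{sec:local}, whose linking atoms are
equations.
\end{corollary}
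\Proof Both theories are complete, so we can check (F2) in $\mathbb R$. In an
o-minimal expansion of an ordered group, definable equivalence relations have
uniformly definable sets of representatives, and the finite members of a
definable family have bounded size \cite[Chapters~3 and~6]{vdD98}. This gives
uniform finiteness for quotients.

Write an equation as $P(\bar x,\bar y)\approx0$, where
$P=\sum_{\nu=1}^{m}A_\nu(\bar x)B_\nu(\bar y)$. Every matrix
$(P(\bar p_i,\bar q_j))_{i,j=1}^n$ has rank at most $m$. If its entries vanish
exactly for $i\le j$, its rank is $n-1$. So the equation is stable. \QED

\begin{remark}
Theorem~10 of \cite{S25} follows from (F3) with $\K=\emptyset$. There $\T_0$ is
universal and allows quantifier elimination, so its extensions by uninterpreted
functions have ground interpolation \cite{BGR14}. It is also convex. We read
this for conjunctions of literals, as in the result of \cite{CGGMR22} used in
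the proof of that theorem.

Convexity gives uniform finiteness. Let a conjunction of literals
$\delta(x;\bar a)$ have exactly the solutions $b_1,\dots,b_m$, with $m\ge1$. By
quantifier elimination, some conjunction of literals $\lambda$ true of
$\bar a,\bar b$ satisfies
$\lambda(\bar y,\bar z)\wedge\delta(x;\bar y)\models_{\T_0}
\bigvee_ix\approx z_i$. Convexity forces $m=1$. So a finite instance of a
formula has at most as many elements as a disjunctive normal form has
disjuncts.

For $\K=\emptyset$, the role of uniform finiteness goes back to \cite{W75}.
What Theorem~\ref{thm:ground} adds is the treatment of axioms.
\end{remark}

\begin{example}
Over $\LR$, with rational scalars in the signature, let $\K$ be
\[ x+y\approx z\to f(x)\le0\vee f(y)\le0\vee f(z)\le0. \]
The extension is local, with default value $0$, and Corollary~\ref{cor:eq}
applies. We check ground interpolation. If $f$ is missing from one side of an
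entailment, eliminate the symbols of $G$ that are not common. Then
$\Sigma_s=\emptyset$, all $\Gamma_N$ are equivalent, and $\Gamma_1$ is a ground
interpolant.

If $f$ occurs on both sides, it suffices to amalgamate any two models
$\B_1,\B_2$ over a common substructure \cite{BGR14}. Their $\LR$-reducts have
an amalgam in which they meet only in that substructure \cite{BGR14}. Extend
$f$ by $0$ outside $\B_1\cup\B_2$. If $x+y=z$ and $f$ is positive at all three
points, two of them lie in one $\B_i$. Then so does the third, which
contradicts $\B_i\models\K$.

Hence $\T$ has general uniform interpolation with ground interpolants, although
$f$ is constrained by an axiom, is not definable, and takes arbitrary terms as
arguments.
\end{example}

\section{Conclusions}\label{sec:concl}

For the local extensions of Section~\ref{sec:local}, a general uniform
interpolant says that a definable family contains no finite cover. Over linear
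real arithmetic, real closed fields and Presburger arithmetic, a sweep detects
finite covers with bounded memory, and this yields linear Horn interpolants.
When the size of the covers can be bounded, one universal sentence suffices. A
single call to a ground interpolation procedure, if the extension has one, then
gives a ground interpolant.

We have not treated $\Psi$-local extensions, where instantiation may create
unboundedly many unknown values, and we prove no bounds on the size of the
interpolants. Theorem~\ref{thm:main} gives a sufficient condition on the base
theory, not a characterization. We do not know whether its conclusion holds for
all distal theories with quantifier elimination if nonlinear Horn clauses are
allowed.

\end{document}
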